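# Lower Bounds for Nearly Gaussian Location Mixtures via Radial Chirps and Moment Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zheng, Xie, and He showed that mixtures of $k$ translates of the standard Gaussian in $\mathbb R^d$ can be learned to total variation error $\varepsilon$ at cost polynomial in $d$, $k$, and $1/\varepsilon$. We show that, for statistical query (SQ) algorithms, an arbitrarily small *known* perturbation of the noise can rule out every such bound. Our noise densities modulate the Gaussian by a cosine series in the squared radius. They are rotation invariant and strongly log-concave. Their ratio to the Gaussian density and the Hessian of their potential can be made arbitrarily close to $1$ and $I_d$, uniformly in $d$. If the ratios of consecutive frequencies in the series tend to infinity, then the SQ complexity is superpolynomial, however small the nonzero coefficients are. The same holds for a Baire-generic small smooth series.

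For one explicit series, the optimal exponent of $1/\varepsilon$ in the SQ complexity, for fixed $k$ and the worst fixed dimension, is $\Theta(\log k)$. In this regime we also determine the tradeoff between tolerance and number of queries, up to constant factors in the exponents. Assuming polynomial hardness of continuous LWE, the same noise admits no polynomial-time learner that outputs a density evaluator.

A separate example, which is not rotation invariant, gives a superpolynomial SQ bound already at accuracy $1/\mathrm{polylog}(k)$.

## 1 Introduction and main result

A sample from a location mixture is the sum of a latent vector with few possible values and an independent noise vector. When the noise is known and smooth, its precise shape has little effect on the number of samples needed to learn the distribution. The question studied here is whether the amount of computation is equally insensitive.

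For Gaussian noise, Diakonikolas and Kane gave a quasipolynomial learner [DK20], and later a polynomial one for means of norm $O(\sqrt{\log k})$ [DK25]. Zheng, Xie, and He [ZXH, Theorem 1.1] obtained polynomial cost with universal exponents for arbitrary means and weights; Do and Dao [DD26] prove such a bound by another method. The learner of [ZXH] splits each observation into independent views and expands densities in Hermite polynomials. Both steps use the Gaussian law exactly. One might hope to replace them by arguments valid for any known, well-conditioned log-concave noise, since the clustering algorithm behind this line of work extends to noise satisfying a Poincaré inequality [LL22]. We give obstructions to such an extension that lie arbitrarily close to the Gaussian.

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. Call a real cosine series *admissible* if

$$\psi(t)=\sum_{n\ge1}a_n\cos(nt),\qquad \|\psi\|:=\sum_{n\ge1}n^2|a_n|\le\frac1{100}.$$

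One such series defines a noise density in every dimension:

$$D(x)=\frac{\phi(x)}{Z}\Big(1+h(|x|^2)\,\psi(|x|^2)\Big),\qquad h(t)=\int_0^1e^{-\lambda t}\,d\lambda, \tag{1}$$

where $Z$ normalizes. For all $d$ and $x$,

$$|D(x)/\phi(x)-1|\le3\|\psi\|,\qquad \|\nabla^2\log D(x)+I_d\|_{\rm op}\le21\|\psi\|. \tag{2}$$

Let $\mathcal M_\psi(d,k)$ consist of the mixtures $\sum_{i\le k}w_iD(\cdot-\mu_i)$ with $|\mu_i|^2\le\log_2k$. Minimum-distance selection from a parameter net learns this class from $\widetilde O(kd/\varepsilon^2)$ samples [DL01].

An SQ algorithm with tolerance $\tau$ adaptively submits functions $f:\mathbb R^d\to[-1,1]$ and receives numbers within $\tau$ of $\mathbb E_Pf$, where $P$ is the target [Kea98, FGRVX17]. It knows $\psi$, has unlimited computation, and may output any probability law. It *learns to error $\varepsilon$* if, for every target and all valid answers, its output is within $\varepsilon$ of $P$ in total variation with probability at least $2/3$. Let $S_\psi(d,k,\varepsilon)$ be the least $T$ such that $T$ queries of tolerance $1/T$ suffice for $\mathcal M_\psi(d,k)$.

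For $2\le\Gamma\le\omega$, call the frequency $\omega$ *$\Gamma$-isolated* if $a_\omega\ne0$ and $a_n=0$ for every other $n$ in $(\omega/\Gamma,2\omega)$.

**Theorem 1.1** (Instability of polynomial learning)**.** *Suppose an admissible $\psi$ has $\Gamma$-isolated frequencies for arbitrarily large $\Gamma$. Then for every $C$ there are arbitrarily large $k$, and dimensions $d\le\log_2k$, with*

$$S_\psi(d,k,k^{-2})>k^C.$$

*The same conclusion holds for a comeagre subset of the smooth series with $\|\psi\|<1/100$, in the $C^\infty$ topology.*

No lower bound on the nonzero coefficients is assumed. In particular, $D$ can be an entire function.

Quantitative statements are cleanest for an explicit series. Fix a rational $0<\eta\le1/100$ and put

$$\psi_\eta(t)=\eta\sum_{j\ge1}\omega_j^{-3}\cos(\omega_jt),\qquad\omega_j=2^{j!}. \tag{3}$$

Then $\|\psi_\eta\|\le\eta$.

**Theorem 1.2** (Matching exponents)**.** *Let $1\le m\le r$ be integers.*

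*(a) Let $j$ be sufficiently large in terms of $\eta$, and put $\varepsilon=\omega_j^{-6}$. If $r\ge16$ and $\binom{4r+4m}{4m}\le k\le\omega_j$, then learning $\mathcal M_{\psi_\eta}(r,k)$ to error $\varepsilon$ with tolerance $\varepsilon^{m/360}$ takes more than $\varepsilon^{-r/360}$ queries.*

*(b) Fix $d,k$, and an admissible $\psi$. If $\binom{r+m}{m}>k$, then $O(\varepsilon^{-r})$ queries of tolerance $\Omega(\varepsilon^{2m+2})$ suffice to learn $\mathcal M_\psi(d,k)$ to error $\varepsilon$. Given evaluations of $D$, the same algorithm runs with $O(\varepsilon^{-4m-2})$ samples and $O(\varepsilon^{-Cr})$ real operations, for a universal $C$. The implied constants depend on $d,k,m,r$.*

Taking $m=r$ proportional to $\log k$ in each part gives, as $k\to\infty$,

$$\sup_d\ \limsup_{\varepsilon\to0}\frac{\log S_{\psi_\eta}(d,k,\varepsilon)}{\log(1/\varepsilon)}=\Theta(\log k).$$

Taking $k=\omega_j$ in (a) gives the bound $k^{\Omega(\log k)}$ at accuracy $k^{-6}$.

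The third result is not restricted to statistical queries. Its assumption, stated in Section 7, follows from the quantum hardness of approximating worst-case lattice problems within polynomial factors [BRST21].

**Theorem 1.3** (Hardness of density evaluation)**.** *Assume polynomial hardness of continuous LWE. No randomized $\mathrm{poly}(d,k,1/\varepsilon)$-time algorithm, given samples from an arbitrary density $p\in\mathcal M_{\psi_\eta}(d,k)$, outputs with probability at least $2/3$ a circuit evaluating a function $\hat p\ge0$ with $\|\hat p-p\|_1\le\varepsilon$.*

For comparison, the Gaussian learner of [ZXH] stores its fitted density up to a normalizing constant, which can be estimated by sampling.

**Relation to prior work.** The SQ bounds of [DKS17, DKPZ23] and the lattice-based bounds of [BRST21, GVV22] hide a direction or subspace in an *unknown covariance*. Here the component shape is known and has no preferred direction. Regev and Vijayaraghavan [RV17] matched moments in dimension $O(\log k)$ to show that Gaussian means can be statistically unrecoverable. Their mixtures are close in total variation, so they do not obstruct distribution learning.

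For known non-Gaussian noise, Kalavasis, Kothari, Li, and Zampetakis [KKLZ26] recover means of weight $\Omega(1/k)$ when the characteristic function has an inverse-polynomial lower bound on every ball. Their running time is polynomial in the parameters, including the inverse separation. Their lower bound concerns moment methods, for a problem that their Fourier algorithm solves efficiently. We know of no earlier superpolynomial SQ or cryptographic bound for density estimation of location mixtures with known, well-conditioned log-concave noise.

Several ingredients are borrowed. Random rotation of a moment-matching law is the method of [DKS17], and spherical designs were used for SQ bounds in [DKS23]. The conversion of a shifted quadratic phase into a linear phase is familiar from hidden shift problems [Röt10]. Hardness of finding a hidden frequency under Gaussian inputs appears in [SZB21]. Our reduction adapts the lossy-mode proof of leakage resilience for LWE [GKPV10]. Theorem 1.2(b) follows the near-zero-set method of [DK20], with a compactness argument that sharpens the exponent at the price of nonexplicit constants.

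### 1.1 From a spectral gap to a lower bound

**A translated chirp carries a hidden frequency.** Translating $e^{-i\omega|x|^2}$ by $\mu$ multiplies it by $e^{2i\omega\langle x,\mu\rangle}$ and a constant phase. Translates by different means are therefore nearly orthogonal, even when the underlying Gaussians almost coincide. A learner must reproduce these oscillations, but a fixed query correlates with very few of them.

**Designs silence the lower frequencies.** A learner could still find the means by locating them coarsely and then increasing the resolution. The gap removes the intermediate scales. We place the means on a sphere that is large for the frequency $\omega$ and small for all frequencies below the gap. Those frequencies see essentially only the first $m$ moments of the means. Choosing a spherical design makes these moments rotation invariant.

**Moments as bounded leakage.** For the cryptographic bound we use independent means and give their low moments to the simulator. These moments occupy far fewer than $k$ bits. We generate samples from Gaussian vectors through the phases they form with the means. When the vectors come from continuous LWE, each mean has many aliases with almost the same phases. The moments are too short to resolve all $k$ ambiguities, so the learner must fail in a detectable way.

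## 2 Three components of the lower bound

We first verify (2). Put $b=\|\psi\|$. The first two derivatives of $h$ are bounded in modulus by $h(t)\le\min\{1,1/t\}$. Hence $F(x)=(h\psi)(|x|^2)$ satisfies $|F|\le b$, $|\nabla F|\le4b$, and $\|\nabla^2F\|_{\rm op}\le20b$. Thus $|Z-1|\le b$, and the Hessian of $\log(1+F)$ has norm at most $20b/(1-b)+16b^2/(1-b)^2\le21b$.

It is useful to write the noise as a superposition of Gaussians with complex parameter:

$$D=\int e_z\,d\sigma(z),\qquad e_z(x)=(2\pi)^{-d/2}e^{-z|x|^2}. \tag{4}$$

Here $Z\sigma$ is a unit mass at $1/2$ plus, for each $n$, $a_n/2$ times length measure on each of the segments $[1/2,3/2]\pm in$. The total variation norm of $\sigma$ is at most $2$.

**Proposition 2.1** (A separated design)**.** *Let $d\ge12$, $1\le m\le d$, and $k=64\binom{d+m}{m}^2$. There are unit vectors $u_1,\dots,u_k$ at pairwise distance at least $2^{-12}$, and probability weights $w_i\in[\frac1{2k},\frac3{2k}]$, such that $\sum_iw_i\delta_{u_i}$ has the same moments through degree $m$ as the uniform law on the sphere.*

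Note that $k\le64\cdot16^d\le2^{5d}$. Given a $\Gamma$-isolated frequency $\omega$ and an orthogonal matrix $U$, define

$$R=\frac{\Gamma^{1/4}\sqrt d}{\omega},\qquad P_U=\sum_iw_iD(\cdot-RUu_i). \tag{5}$$

Below, $U$ is Haar distributed and $\Gamma_0$ is a sufficiently large universal constant.

**Proposition 2.2** (A query rarely detects the rotation)**.** *In this setting, suppose $\Gamma\ge\Gamma_0$ and $d\le m\Gamma$. There is a real integrable function $p_0$ such that every $f:\mathbb R^d\to[-1,1]$ satisfies*

$$\mathbb P_U\Big(\Big|\mathbb E_{P_U}f-\int fp_0\Big|>\Gamma^{-m/30}\Big)\le4\Gamma^{-d/20}.$$

**Proposition 2.3** (A chirp detects one mean)**.** *Let $\omega$ be $\Gamma$-isolated for some $\Gamma\ge2$. There is a function $\kappa$ with $\kappa(0)\ge0.6/d$ and $0\le\kappa(\Delta)\le e^{-\omega^2|\Delta|^2/2}$ such that, for all $\mu,\Delta\in\mathbb R^d$,*

$$\Big|\int e^{i\omega|x-\mu|^2}D(x-\mu-\Delta)\,dx-\frac{a_\omega}{2Z}e^{i\omega|\Delta|^2}\kappa(\Delta)\Big|\le2\omega^{-d/2}.$$

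Sections 3–5 prove these propositions.

### 2.1 The bound at one isolated frequency

**Theorem 2.4.** *Let $\omega$ be $\Gamma$-isolated with $\Gamma\ge\Gamma_0$. Suppose $d\ge12$, $1\le m\le d\le m\Gamma$, and $|a_\omega|\ge\omega^{-d/4}$. No algorithm making at most $\Gamma^{d/30}$ queries of tolerance $\Gamma^{-m/30}$ learns all the mixtures (5) to error $|a_\omega|/(50kd)$.*

*Proof.* Put $\theta=|a_\omega|/(kd)$ and $f_U(x)=\operatorname{sign}(a_\omega)\cos(\omega|x-RUu_1|^2)$. Since $kd\le2^{6d}$ and $\omega\ge\Gamma\ge\Gamma_0$,

$$2\omega^{-d/2}\le\frac\theta{100},\qquad\kappa(\Delta)\le e^{-2^{-25}\Gamma^{1/2}d}\le\frac1{100kd}\quad\text{for }|\Delta|\ge2^{-12}R.$$

Proposition 2.3, together with $w_1\ge1/(2k)$ and $|Z-1|\le1/100$, gives $\mathbb E_{P_U}f_U\ge\theta/8$.

Let $U'$ be an independent rotation. By the cap bound (6) below, all means of $P_{U'}$ are at distance at least $2^{-12}R$ from $RUu_1$, except with probability $k2^{-12(d-1)}\le2^{-72}$. On this event $|\mathbb E_{P_{U'}}f_U|\le\theta/50$, so $\mathrm{TV}(P_U,P_{U'})>\theta/25$. No law is then within $\theta/50$ of both mixtures. Thus any fixed law is within $\theta/50$ of $P_U$ with probability at most $2^{-36}$.

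Fix the algorithm's coins and answer each query $f$ by $\int fp_0$. The resulting queries and output do not depend on $U$. By Proposition 2.2, all answers are valid for $P_U$ except with probability $4\Gamma^{d/30-d/20}\le1/4$. Against the oracle that gives these answers whenever they are valid, the average success probability is at most $1/4+2^{-36}<2/3$. □

### 2.2 Proof of the statistical query bounds

*Proof of Theorem 1.1.* Given an integer $C\ge2$, take a $\Gamma$-isolated frequency $\omega$ with $\Gamma\ge\max\{\Gamma_0,2^{150(C+1)}\}$. Take $m=d\ge12$ so large that $|a_\omega|\ge2^{-d}$, which implies $|a_\omega|\ge\omega^{-d/4}$. Now $64\cdot4^d\le k\le2^{5d}$, so

$$R^2\le d\le\log_2k,\qquad\frac{|a_\omega|}{50kd}\ge2k^{-2},\qquad\Gamma^{d/30}\ge2k^C.$$

By Theorem 2.4, $k^C$ queries of tolerance $k^{-C}/2$ cannot achieve error $2k^{-2}$. This proves the first assertion.

The factors of two make the conclusion stable. Suppose another series $\psi'$ has a noise density within $k^{-C}/2$ of $D$ in $L^1(\mathbb R^d)$. Corresponding mixtures are then equally close, so a learner witnessing $S_{\psi'}(d,k,k^{-2})\le k^C$ would contradict the preceding paragraph. Hence $S_{\psi'}(d,k,k^{-2})>k^C$ throughout a $C^\infty$ neighborhood of $\psi$.

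For each fixed $\Gamma$, series with a $\Gamma$-isolated frequency are dense: truncate a given series, then add a very small term of very high frequency. So for every $C$, the conclusion holds with some $k\ge C$ on a dense open set. Intersect these sets over $C$. □

*Proof of Theorem 1.2(a).* For $j\ge2$, the frequency $\omega=\omega_j$ is $\Gamma$-isolated with $\Gamma=\omega^{1/2}$. Take $d=r$. The design has

$$k_0=64\tbinom{r+m}m^2\le\tbinom{r+m}m^4\le\tbinom{4r+4m}{4m}\le k\le\omega$$

points. In particular $d\le\Gamma$ and $R\le1$. For large $j$, we have $a_\omega=\eta\omega^{-3}\ge\omega^{-d/4}$ and $a_\omega/(50k_0d)\ge\omega^{-6}$. Theorem 2.4 applies, and $\Gamma^{1/30}=\varepsilon^{-1/360}$. □

## 3 Separated designs with nearly equal weights

For a fixed unit vector $u$ and a uniform unit vector $u'$,

$$\mathbb P(|u-u'|\le t)\le t^{d-1}. \tag{6}$$

Indeed, the convex hull of this cap lies in a ball of radius $t$, and surface area is monotone on convex bodies.

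*Proof of Proposition 2.1.* Put $N=\binom{d+m}m$. Let the vector $Y(u)$ list an orthonormal basis of the polynomials of degree at most $m$ on the sphere. By rotation invariance, $|Y(u)|^2$ is constant and equals the dimension of this space, which is at most $N$.

Draw $k=64N^2$ independent uniform points $u_i$, and set

$$G=\frac1k\sum_iY(u_i)Y(u_i)^T,\qquad v=\mathbb EY-\frac1k\sum_iY(u_i).$$

Then $\mathbb E\|G-I\|_F^2\le N^2/k$ and $\mathbb E|v|^2\le N/k$. By Markov's inequality, $\|G-I\|_F\le1/2$ and $|v|\le1/(4\sqrt N)$ except with probability $1/16+1/4$. By (6), the required separation fails with probability at most $k^22^{-12(d-1)}\le2^{-12}$.

Fix points with all three properties and put $w_i=(1+Y(u_i)^TG^{-1}v)/k$. Then $|kw_i-1|\le1/2$ and $\sum_iw_iY(u_i)=\mathbb EY$. The polynomial space contains the constants, so the weights sum to one. □

## 4 Queries on either side of the gap

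We prove Proposition 2.2. Put $\omega'=\omega/\Gamma\ge1$. The measure $\sigma$ in (4) splits into a low part with $|\Im z|\le\omega'$ and a high part with $|\Im z|\ge\omega$. The hypothesis $d\le m\Gamma$ gives

$$\omega'R\le\Gamma^{-1/4}\sqrt m,\qquad R^2\le m\le d. \tag{7}$$

### 4.1 Below the gap

For $|\mu|=R$,

$$e_z(x-\mu)=(2\pi)^{-d/2}e^{-z(|x|^2+R^2)}e^{2z\langle x,\mu\rangle}.$$

Replace the last factor by its Taylor polynomial of degree $m$. The result is a polynomial in $\mu$, so its average over the rotated design does not depend on $U$. Let $p_0$ be the integral of this average against the low part of $\sigma$. It is real because $\sigma$ is invariant under conjugation.

Put $\ell=m+1$. The Taylor remainder of $e^v$ has modulus at most $|v|^\ell\max\{1,e^{\Re v}\}/\ell!$. Since $\Re z\ge1/2$ and $|z|\le5\omega'/2$, the error in $e_z(x-\mu)$ is at most

$$\frac{(5\omega'|\langle x,\mu\rangle|)^\ell}{\ell!}\big(\phi(x)+\phi(x-\mu)\big).$$

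Under either Gaussian, the $L^\ell$ norm of $\langle x,\mu\rangle$ is at most $R\sqrt\ell+R^2\le2R\sqrt\ell$. Use $\ell!\ge(\ell/e)^\ell$ and (7), and integrate against $|\sigma|$. For every $U$, the low part of $P_U$ differs from $p_0$ in $L^1$ by at most

$$4\big(10e\,\omega'R/\sqrt\ell\big)^\ell\le4(28\Gamma^{-1/4})^{m+1}\le\tfrac12\Gamma^{-m/30}. \tag{8}$$

### 4.2 Above the gap

Fix $z=c+in$ with $c\in[1/2,3/2]$ and $|n|\ge\omega$. Put $g_\mu=e_z(\cdot-\mu)/\sqrt\phi$ and $s=2c-1/2\in[1/2,5/2]$. For $|\mu|=|\mu'|=R$, a Gaussian integral gives

$$\langle g_\mu,g_{\mu'}\rangle_{L^2}=(2s)^{-d/2}\exp\Big(\frac{c^2|\mu+\mu'|^2-n^2|\mu-\mu'|^2}{s}-2cR^2\Big)\le e^{d-\frac25\omega^2|\mu-\mu'|^2}.$$

The inequality uses $4c^2/s-2c=c/s\le1$ and $R^2\le d$.

Let $\mu,\mu'$ be independent and uniform on the sphere of radius $R$. Since $\omega^2R^2=\Gamma^{1/2}d$, the cap bound with $t=\Gamma^{-1/5}$ gives

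$$\mathbb E|\langle g_\mu,g_{\mu'}\rangle|\le e^d\big(\Gamma^{-(d-1)/5}+e^{-\frac25\Gamma^{1/10}d}\big)\le\Gamma^{-d/6}.$$

Write $I(\mu)=\int f(x)e_z(x-\mu)\,dx$, and choose unit complex numbers $\zeta_\mu$ with $\zeta_\mu I(\mu)=|I(\mu)|$. Because $\|f\sqrt\phi\|_2\le1$, Cauchy–Schwarz yields

$$\mathbb E|I(\mu)|\le\|\mathbb E\,\zeta_\mu g_\mu\|_2\le\big(\mathbb E|\langle g_\mu,g_{\mu'}\rangle|\big)^{1/2}\le\Gamma^{-d/12}.$$

Each mean $RUu_i$ is uniform on this sphere. The high part therefore contributes to $\mathbb E_{P_U}f$ a term of expected modulus at most $2\Gamma^{-d/12}$. By Markov's inequality, its modulus exceeds $\frac12\Gamma^{-m/30}$ with probability at most $4\Gamma^{-d/20}$. Together with (8), this proves the proposition. □

## 5 Correlation with a translated chirp

We prove Proposition 2.3. For $\Re z>0$,

$$\int e^{i\omega|x-\mu|^2}e_z(x-\mu-\Delta)\,dx=e^{i\omega|\Delta|^2}\big(2(z-i\omega)\big)^{-d/2}\exp\Big(-\frac{\omega^2|\Delta|^2}{z-i\omega}\Big).$$

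The last factor has modulus at most one. If $z$ lies in the support of $\sigma$ and $\Im z\ne\omega$, isolation gives $|z-i\omega|\ge\omega/2$. All such $z$ together contribute at most $2\omega^{-d/2}$.

The remaining segment gives the stated main term, with

$$\kappa(\Delta)=\int_{1/2}^{3/2}(2c)^{-d/2}e^{-\omega^2|\Delta|^2/c}\,dc.$$

The upper bound on $\kappa$ is immediate, and $\kappa(0)\ge\int_0^1e^{-\lambda d}\,d\lambda\ge0.6/d$. □

## 6 A learner with matching exponents

We prove Theorem 1.2(b). Constants in this section may depend on $d,k,m,r$. We first find $O(\varepsilon^{-r})$ points that approximate every mean of weight at least $\varepsilon/k$ within distance $O(\varepsilon)$. If $d\le r$, a grid suffices, so assume $d>r$.

### 6.1 A cover refined at a fixed ratio

Give the polynomials of degree at most $m$ on $\mathbb R^d$ the Euclidean norm of their coefficients. For a subspace $V$, let $s_V(y)=\max\{|q(y)|:q\in V,\ \|q\|=1\}$.

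**Lemma 6.1.** *There are an integer $K\ge2$ and $\tau_0>0$ with the following property. Divide $[-1,1]^d$ into $K^d$ congruent closed subcubes. For every $V$ of codimension $k$, at most $K^r$ subcubes contain a point with $s_V\le\tau_0$.*

*Proof.* Since $\binom{r+m}m>k$, the space $V$ contains a nonzero polynomial in any chosen $r$ coordinates. Every projection of its common zero set onto $r$ coordinates thus has empty interior. The zero set therefore has dimension at most $r-1$.

This set is defined by one equation of degree at most $2m$. A real algebraic set with these degree and dimension bounds has an $\alpha$-cover in $[-1,1]^d$ of size at most $C(d,m)\alpha^{-(r-1)}$ for $0<\alpha\le1$ [YC04, Chapter 5]. So for a large enough $K$, independent of $V$, it meets at most $K^r$ subcubes.

On the union of the other subcubes, $s_V$ has a positive minimum. Half this minimum remains a lower bound for all subspaces near $V$. Compactness of the Grassmannian gives a uniform $\tau_0$. □

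Let $c_0>0$ be a small constant. The moments of the mixing law through degree $2m$ are fixed linear combinations of those of the target, because the noise moments are known. Estimate them to accuracy $c_0\varepsilon^{2m+1}$. This takes $O(\varepsilon^{-4m-2})$ samples by Chebyshev's inequality. After truncating monomials at radius $O(\log(1/\varepsilon))$, queries of tolerance $\Omega(\varepsilon^{2m+2})$ also suffice.

Start from a cube containing all means. Consider a retained cube with center $c$ and half-side $\rho>\varepsilon$. Form the second-moment matrix of the monomials of degree at most $m$ in $y=(\mu-c)/\rho$, under the whole mixing law. It is positive semidefinite of rank at most $k$, and our estimates determine it within $O(c_0\varepsilon)$. Jacobi rotations diagonalize the estimate to the same accuracy in $O(\log(1/\varepsilon))$ operations.

Let $V$ be the orthogonal complement of the top $k$ eigenvectors. Weyl's inequality gives $\mathbb E\,q(y)^2=O(c_0\varepsilon)$ for every unit $q\in V$. For small $c_0$, each mean of weight at least $\varepsilon/k$ therefore has $s_V(y)\le\tau_0/2$.

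The functions $s_V$ are uniformly Lipschitz on $[-1,1]^d$. Test the inequality $s_V\le\tau_0$ on a sufficiently fine fixed grid in each subcube, and retain the subcubes where some point passes. This keeps every heavy mean of the parent cube, and by Lemma 6.1 it keeps at most $K^r$ subcubes. When the half-side first falls to $\varepsilon$ or below, there are $O(\varepsilon^{-r})$ cubes. Their centers form the cover.

### 6.2 Fitting the weights

Let $\pi$ be the density proportional to $e^{-|x|}$, and put $f_c=D(\cdot-c)/\pi$ for each center. These functions are uniformly bounded and uniformly Lipschitz in $c$. The light means have total weight at most $\varepsilon$. Hence, for the target density $p$, some convex combination of the $f_c$ is uniformly within $O(\varepsilon)$ of $p/\pi$.

On the simplex, consider

$$J(w)=\mathbb E_\pi\Big(\sum_cw_cf_c-\frac p\pi\Big)^2=\sum_{c,c'}w_cw_{c'}\mathbb E_\pi f_cf_{c'}-2\sum_cw_c\mathbb E_pf_c+\text{const}.$$

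Estimate all coefficients within $\varepsilon^2$, using $O(\varepsilon^{-4}\log(1/\varepsilon))$ draws from $\pi$ and $p$. In the SQ model, one query per center replaces the draws from $p$. The empirical Gram matrix is positive semidefinite, so $O(\varepsilon^{-2})$ Frank–Wolfe steps [Jaggi13] find $w$ with $J(w)=O(\varepsilon^2)$. By Cauchy–Schwarz, $\sum_cw_cD(\cdot-c)$ is within $O(\varepsilon)$ of $p$ in $L^1$. Rescaling $\varepsilon$ finishes the proof. □

## 7 Hardness from continuous LWE

We prove Theorem 1.3. A sample is a pair $(y,\theta)$ with $y\sim\mathcal N(0,I_n)$. In the *uniform* case, $\theta$ is independent and uniform modulo $2\pi$. In the *planted* case,

$$\theta=n\langle y,u\rangle+\beta e\pmod{2\pi},\qquad e\sim\mathcal N(0,1),$$

where all samples share one uniformly random unit vector $u$.

**Assumption.** For every constant $c>0$ and $\beta=n^{-c}$, every randomized polynomial-time algorithm distinguishes the two cases with advantage tending to zero as $n\to\infty$.

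After rescaling by $\sqrt{2\pi}$, this is the problem $\mathrm{CLWE}_{\beta,\gamma}$ of [BRST21] with $\gamma=\Theta(n)$. For $\gamma\ge2\sqrt n$ and polynomially bounded $\gamma/\beta$, they give a quantum reduction to it from GapSVP and SIVP with approximation factor $\widetilde O(n/\beta)$. As usual, real numbers are handled to polynomially many bits. Every estimate below has inverse-polynomial slack.

### 7.1 The random mixture and its moments

Suppose the learner exists. Take $\omega=\omega_j$ with $j\to\infty$, and put $a=\eta\omega^{-3}$, $k=\omega$, and $\varepsilon=\omega^{-6}$. For all $d\le\omega$, the learner runs in time $T=\omega^A$, where $A\ge1$ is a fixed integer. Set

$$m=6(A+1),\quad n=\lfloor\omega^{1/(100m)}\rfloor,\quad d=44n,\quad\rho=\omega^{-2/3},\quad\beta=n^{-101m(A+3)}.$$

For large $j$, we have $\omega=n^{O(1)}$, $d\le\omega^{1/100}$, and $\beta\le\omega^{-A-3}$. *Negligible* will mean smaller than every fixed power of $1/\omega$.

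Draw $\mu_1,\dots,\mu_k$ independently from $\mathcal N(0,\rho^2I_d/(4d))$. Except with negligible probability, all have norm at most $\rho$ and pairwise distances at least $\rho/3$. Define

$$v_i=\frac{e^{-|\mu_i|^2/(2\rho^2)}}k,\qquad W=\sum_iv_i,\qquad p=\sum_i\frac{v_i}WD(\cdot-\mu_i).$$

When the norm bounds hold, $W\in[e^{-1/2},1]$ and every weight is at least $1/(2k)$.

For each multi-index $|\alpha|\le m$, let $M_\alpha$ be $\sum_iv_i\mu_i^\alpha$ rounded to a multiple of $\omega^{-2m}$. Under the norm bounds, the list $M=(M_\alpha)$ ranges over a fixed set of size at most

$$(3\omega^{2m})^{(d+1)^m}\le2^{\sqrt\omega}. \tag{9}$$

### 7.2 Sampling from moments and phases

Put $\Phi(\xi)=k^{-1}\sum_ie^{i\langle\xi,\mu_i\rangle}$.

**Lemma 7.1.** *There is a polynomial-time computable function $\mathrm{acc}(x,g,M,\zeta)\in[0,1]$, one-Lipschitz in $\zeta\in\mathbb C$, with the following property. Suppose all $|\mu_i|\le\rho$. Draw independent $x,g\sim\mathcal N(0,I_d)$ and accept $x$ with probability*

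$$\mathrm{acc}\big(x,g,M,\Phi(2\omega x+g/\rho)\big).$$

*The overall acceptance probability is at least $1/4$, and the accepted law is within $O(\omega^{-m/6})$ of $p$ in total variation.*

*Proof.* Let $\psi_<$ contain the terms of (3) below frequency $\omega$. For $|x|\le d$, define

$$F_x(\mu)=\frac{\phi(x-\mu)}{\phi(x)}\big(1+(h\psi_<)(|x-\mu|^2)\big),\qquad H_x(\mu)=\frac{\phi(x-\mu)}{\phi(x)}h(|x-\mu|^2)e^{-i\omega|\mu|^2}.$$

The terms above $\omega$ have total amplitude $O(\omega^{-3(j+1)})$. So for $|\mu|\le\rho$, up to a negligible error,

$$\frac{ZD(x-\mu)}{\phi(x)}=F_x(\mu)+a\,\Re\big[e^{-i\omega|x|^2+2i\omega\langle x,\mu\rangle}H_x(\mu)\big]. \tag{10}$$

Reading squared norms as sums of squares extends $F_x$ and $H_x$ to entire functions of $\mu$. On the complex ball of radius $\omega^{-1/2}$, the argument of $h$ and $\psi_<$ moves from $|x|^2$ by at most $3d\omega^{-1/2}$. The frequencies of $\psi_<$ are at most $\omega^{1/j}$, and the last factor of $H_x$ has modulus at most $e$. Both functions are therefore bounded by $3$ on this ball.

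By Cauchy's estimates, their Taylor coefficients $F_{x,\alpha},H_{x,\alpha}$ are at most $3(d\omega)^{|\alpha|/2}$ in modulus. Their Taylor polynomials of degree $m$ have error $O(\omega^{-m/6})$ for $|\mu|\le\rho$.

Using probabilists' Hermite polynomials, set

$$K(x,g)=\sum_{|\alpha|\le m}H_{x,\alpha}(-i\rho)^{|\alpha|}\mathrm{He}_\alpha(g).$$

The identity $\mathbb E[\mathrm{He}_\alpha(g)e^{i\langle g,v\rangle}]=(iv)^\alpha e^{-|v|^2/2}$ gives

$$\mathbb E_g\big[K(x,g)e^{i\langle g,\mu\rangle/\rho}\big]=e^{-|\mu|^2/(2\rho^2)}\sum_{|\alpha|\le m}H_{x,\alpha}\mu^\alpha. \tag{11}$$

The Gaussian factor here is the reason for our choice of $v_i$. Also $|\mathrm{He}_\alpha(g)|\le(|g|+\sqrt m)^{|\alpha|}$. Summing a geometric series with ratio $2d^{5/2}\omega^{-1/6}=o(1)$ gives

$$|K(x,g)|\le4\max\{1,|g|/d\}^m. \tag{12}$$

Now define

$$L=\sum_{|\alpha|\le m}F_{x,\alpha}M_\alpha+a\,\Re\big[e^{-i\omega|x|^2}K(x,g)\,\zeta\big].$$

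Let $\mathrm{acc}$ be $L/2$ clipped to $[0,1]$ when $|x|,|g|\le d$, and zero otherwise. It is one-Lipschitz in $\zeta$ by (12). It is computable in polynomial time because the coefficients are derivatives of constant order of explicit functions.

Take $\zeta=\Phi(2\omega x+g/\rho)$. Rounding the moments changes the first sum by at most $\omega^{-m}$, so that sum is $\sum_iv_iF_x(\mu_i)+O(\omega^{-m/6})$. Each $F_x(\mu_i)$ lies in $[0.98,1.02]$. Thus $L\in[1/2,3/2]$ when $|x|,|g|\le d$, and no clipping occurs. By (10) and (11),

$$\mathbb E_gL=WZ\,p(x)/\phi(x)+O(\omega^{-m/6}).$$

By (12) and Gaussian tails, the two cutoffs have negligible effect. The accepted subdensity is therefore within $O(\omega^{-m/6})$ of $WZp/2$ in $L^1$. Finally $WZ/2\ge0.3$. □

### 7.3 The distinguisher

We distinguish $44$ independent uniform streams from $44$ independent planted streams.

1. Read $\lceil100T/\beta\rceil$ samples from each stream and keep the first $8T$ vectors whose phase lies in $[0,\beta]$. If a stream supplies too few, answer "planted". Concatenate across streams to obtain $8T$ vectors $y\in\mathbb R^d$.
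2. Draw the means and compute $M$. If some $|\mu_i|>\rho$, answer "planted".
3. Put $B=\sqrt{4\omega^2+\rho^{-2}}$. For each $y$, draw an independent $y'\sim\mathcal N(0,I_d)$ and set
$$x=(2\omega y-y'/\rho)/B,\qquad g=(y/\rho+2\omega y')/B.$$
Then $2\omega x+g/\rho=By$. Accept $x$ with probability $\mathrm{acc}(x,g,M,\Phi(By))$.
4. Run the learner for $T$ steps on the first $T$ accepted points. Let $q$ be $\hat p/\phi$ clipped to $[0,2]$. If there are too few points or no valid output, let $q=0$.
5. Using $\omega^{11}$ fresh Gaussian vectors, estimate
$$c(\mu)=\mathbb E_{X\sim\phi}\big[q(X)e^{i\omega|X-\mu|^2}\big]$$
at every $\mu_i$. Answer "uniform" exactly when all estimates have modulus at least $2\omega^{-5}$.

The running time is polynomial in $n$. By Hoeffding's inequality, all estimates in step 5 are within $\omega^{-5}$ of their targets except with negligible probability.

**The uniform case.** The retained $y$ are independent standard Gaussians, and the map in step 3 is orthogonal. By Lemma 7.1, the learner's input is within $O(T\omega^{-m/6})+o(1)=o(1)$ of $T$ independent samples from $p$. With probability at least $2/3-o(1)$, it returns $\hat p$ with $\|\hat p-p\|_1\le\varepsilon$.

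Since $p\le2\phi$ on $|x|\le d$, we then have $\|q\phi-p\|_1\le2\varepsilon$. Proposition 2.3 and the separation of the means give, for every $i$,

$$|c(\mu_i)|\ge\frac a{8kd}-3\varepsilon\ge3\omega^{-5}.$$

The answer is therefore "uniform" with probability at least $2/3-o(1)$.

**The planted case.** Embed the hidden vectors $u_1,\dots,u_{44}$ in their coordinate blocks, so that they are orthonormal. Except with negligible probability, every noise variable has $|e|\le n$. Every retained $y$ then has $n\langle y,u_l\rangle$ within $(n+1)\beta$ of $2\pi\mathbb Z$ for each $l$.

Let $\Lambda=(n/B)\sum_l\mathbb Zu_l$. Let $\bar\mu_i$ be the representative of $\mu_i+\Lambda$ whose coordinates along the $u_l$ lie in $[0,n/B)$. The lattice coordinates of $\mu_i-\bar\mu_i$ are at most $\omega$ in modulus. Replacing each $\mu_i$ by $\bar\mu_i$ in $\Phi$ thus changes $\Phi(By)$ by at most $44\omega(n+1)\beta\le\omega^{-A-1}$. Make this replacement in step 3, keeping $M$ and step 5 unchanged. Coupling the $8T$ acceptance decisions shows that the probability of each answer changes by $o(1)$.

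Condition on the streams, the hidden vectors, the cosets $\mu_i+\Lambda$, and all coins used in steps 3 and 4. Each possible value of $M$ now determines a function $q_M$ with values in $[0,2]$, and hence a correlation function $c_M$.

The means remain independent. The law of each on its coset is a product of $44$ discrete Gaussians, with ratio of width to spacing

$$s=\frac{\rho B}{2n\sqrt d}\ge\omega^{1/4}.$$

In each factor, at least $2s-1$ points lie within one width of the origin, so every point has probability at most $e^{1/2}/(2s-1)\le1/s$. Every point of the coset therefore has probability at most $\omega^{-11}$.

In $L^2(\phi)$, the inner product of $e^{i\omega|x-\mu|^2}$ and $e^{i\omega|x-\mu'|^2}$ has modulus $e^{-2\omega^2|\mu-\mu'|^2}$. On one coset, the absolute row sums of their Gram matrix are at most $\sum_{t\in\mathbb Z^{44}}e^{-n^2|t|^2/3}\le2$. Consequently

$$\sum_{\mu\in\bar\mu_i+\Lambda}|c_M(\mu)|^2\le2\|q_M\|_{L^2(\phi)}^2\le8.$$

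At most $8\omega^{10}$ points of each coset have $|c_M|\ge\omega^{-5}$. For a fixed value of $M$, all $k=\omega$ means are such points with probability at most $(8/\omega)^\omega$. By (9) and a union bound, the probability that this happens for any value of $M$ is at most $2^{\sqrt\omega}(8/\omega)^\omega=o(1)$. The answer is therefore "uniform" with probability $o(1)$.

Finally, place a single challenge stream at a uniformly random position among the $44$. Generate planted streams before it and uniform streams after it. This hybrid has advantage at least $(2/3-o(1))/44$ for infinitely many $n$, contradicting the assumption. □

## 8 Scope of the lower bounds

The hard mixtures have means of norm $O(\sqrt{\log k})$, and their nonzero weights are comparable. Remote means and very small weights, the main difficulties overcome in [ZXH], play no role. The obstruction is present in the bounded-radius problem itself.

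Theorems 1.1 and 1.2(a) cover every form of output, including sampling programs, but only SQ algorithms. Their hard parameters form an infinite sequence, which suffices to exclude a polynomial bound. Theorem 1.3 covers all polynomial-time algorithms but requires an evaluator. We do not prove cryptographic hardness for learners that return only a sampler.

In all these results the target accuracy is finer than the perturbation. Appendix A shows that the accuracy can be as coarse as $1/\mathrm{polylog}(k)$. We do not know whether well-conditioned log-concave noise can force superpolynomial complexity at constant accuracy.

## A Inverse-polylogarithmic accuracy without rotation invariance

A periodic modulation lets the oscillations of all components add coherently. This removes the factor $1/k$ from the accuracy. In this appendix the noise depends on the target accuracy.

**Theorem A.1.** *Let $d$ be sufficiently large, let $\omega\ge d^4$, and put $a=\omega^{-6}$. Define*

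$$\Psi(x)=\cos\Big(\omega\sum_{l=1}^d\cos(\omega x_l)\Big),\qquad D=\phi\,(1+a\Psi)/Z.$$

*Then $\|\nabla^2\log D+I_d\|_{\rm op}=O(1/\omega)$. Learning mixtures of at most $k=4^d$ translates of $D$, with means in the unit ball, to error $a/20$ with tolerance $\omega^{-d/10}$ takes more than $\omega^{d/10}$ queries.*

For $\omega=d^4$, this is a bound of $k^{\Omega(\log\log k)}$ at accuracy $\Theta((\log k)^{-24})$.

*Proof.* The Hessian estimate follows from $|\nabla\Psi|\le\omega^2\sqrt d$ and $\|\nabla^2\Psi\|_{\rm op}\le\omega^4d+\omega^3$.

Let $b$ be the density of a sum of $d+1$ independent uniform variables on $[-1/2,1/2]$. Its Fourier transform vanishes to order $d+1$ on $2\pi\mathbb Z\setminus\{0\}$. Comparing Fourier coefficients gives the classical B-spline identities

$$\sum_{n\in\mathbb Z}(t+n)^lb(t+n)=\int y^lb(y)\,dy\qquad(t\in\mathbb R,\ 0\le l\le d).$$

Let $\nu_*$ be the product of $d$ copies of this law, scaled by $2\pi/\omega$. It is supported in the ball of radius $\pi(d+1)\sqrt d/\omega\le\omega^{-1/2}$. For each $s\in[0,2\pi/\omega)^d$, the identities give a probability law $\nu_s$ in the same ball, supported on $s+(2\pi/\omega)\mathbb Z^d$, with the moments of $\nu_*$ through total degree $d$. By Carathéodory's theorem, we may take $\nu_s$ to have at most $\binom{2d}d\le4^d$ atoms.

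Put $p_0=\nu_**\phi$. The Hermite tail of $\phi(\cdot-\mu)/\phi$ beyond degree $d$ has squared $L^2(\phi)$ norm $\sum_{l>d}|\mu|^{2l}/l!$. Hence $\|\nu_s*\phi-p_0\|_1\le\omega^{-d/2}$. Write $\Psi_s=\Psi(\cdot-s)$ and $P_s=\nu_s*D$. Periodicity gives $P_s=(\nu_s*\phi)(1+a\Psi_s)/Z$, so

$$\|P_s-p_0(1+a\Psi_s)/Z\|_1\le2\omega^{-d/2}. \tag{13}$$

The Jacobi–Anger expansion and the Bessel bound $|J_n(t)|\le t^{-1/3}$ for $t>0$ [Lan00] give

$$\Psi(x)=\Re\sum_{n\in\mathbb Z^d}c_ne^{i\omega\langle n,x\rangle},\qquad|c_n|\le\omega^{-d/3}.$$

In $L^2(p_0)$, these exponentials have Gram entries of modulus at most $e^{-\omega^2|n-n'|^2/2}$, and hence absolute row sums at most $2$. For uniform $s$ and $|f|\le1$, Parseval's identity in $s$ gives

$$\mathbb E_s\Big(\int fp_0\Psi_s\Big)^2\le\sum_n|c_n|^2\Big|\int fp_0\,e^{i\omega\langle n,x\rangle}\Big|^2\le2\omega^{-2d/3}. \tag{14}$$

Fix the algorithm's coins and answer each query by $\int fp_0/Z$. By (13), (14), and Markov's inequality, all $\omega^{d/10}$ answers are valid with probability $1-o(1)$ over $s$. The resulting output does not depend on $s$.

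Expanding $2\Psi^2-1$ in the same way shows that $\int p_0\Psi_s^2=1/2+O(\omega^{-d/3})$. For an independent $s'$, (14) gives $\int p_0\Psi_s\Psi_{s'}=o(1)$ with probability $1-o(1)$. On this event, the test function $\Psi_s$ and (13) give $\mathrm{TV}(P_s,P_{s'})\ge a/5$. A fixed output is therefore within $a/20$ of $P_s$ with probability $o(1)$. □

## AI methodology

An AI system (Claude) developed the arguments and wrote this manuscript. The proofs have not been independently refereed or formally verified.
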